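\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\title{Confidence Horizons without Strong Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A confidence horizon is a sequence of intervals that covers a mean simultaneously at all sample sizes between $m$ and $\Delta m$. Mathis and Waudby-Smith proved that the horizons with half-width proportional to $t^{-q}$ have asymptotically exact coverage, uniformly over distributions, levels, and values of $\Delta$. Their proof rests on a distribution-uniform strong Gaussian approximation and treats three ranges of $q$ separately. We ask: \emph{``Can this theorem be proved directly, in the way Lindeberg proved the central limit theorem?''} It can. We deduce it from two short lemmas, using only Taylor's theorem and three textbook facts about the Wiener process. The proof invokes no coupling, invariance principle, or central limit theorem, and it is the same for every $q$. It also removes the restriction to bounded $\Delta$ when $q=1/2$. A variant of one lemma gives the corresponding theorem under martingale dependence.
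\end{abstract}

\section{Introduction}
An analyst who inspects a confidence interval after every observation needs all of those intervals to cover at once. When the inspections are confined to a window $[m,\Delta m]$, the \emph{asymptotic confidence horizons} (AsympCHs) of Mathis and Waudby-Smith \cite{MW} provide this guarantee with no asymptotic slack. The main result of that paper \cite[Theorem 3.3]{MW} says that the coverage error vanishes as $m\to\infty$, uniformly in the distribution $\P$, the level $\alpha$, and the ratio $\Delta$. The ratio is required to stay bounded when the shape parameter $q$ equals $1/2$.

Two things make the original proof long. The first is that the partial sums are coupled with a Wiener process, uniformly in $\P$, by way of the strong approximation theorem of \cite{WLR}. Yet the conclusion involves only the probability of staying inside a boundary. We compare such probabilities directly, by replacing the observations with Gaussian variables one at a time.

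The second is that uniformity in $\Delta$ and $\alpha$ is derived from equicontinuity and tightness of a family of limit laws. This takes different arguments for $q<1/2$ and $q>1/2$, and tightness fails at $q=1/2$. We instead measure every error against one fixed function $g(s)=\sqrt{s}/(\log s)^{2/3}$. Moving \emph{any} boundary by $\eta g$ changes its Wiener crossing probability by $O(\eta)$, so $\Delta$ and $\alpha$ never enter the estimates.

\begin{tcolorbox}
\begin{theorem}[Uniform coverage; \emph{informal}]
Let the data be independent or martingale-dependent, under the conditions of \cite{MW}. For every $q\in\R$, including $q=1/2$, the intervals $\bar C_t^{(m,\Delta)}$ in \eqref{eq:horizon} cover the running mean $\widetilde\mu_{\P,t}$ with probability
\[
\P\bigl(\forall t\in\N\cap[m,\Delta m]:\ \widetilde\mu_{\P,t}\in\bar C_t^{(m,\Delta)}\bigr)=1-\alpha+o(1)\qquad\text{as }m\to\infty.
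\]
The error is uniform over all $\Delta\ge1$ and $\alpha\in(0,1)$. For independent data it is also uniform over $\P$.
\end{theorem}
\end{tcolorbox}

\paragraph{Outline.}
Section~\ref{sec:prelim} recalls the definition of a confidence horizon and lists the facts that we use without proof. Section~\ref{sec:results} states the main result, Theorem~\ref{thm:main}, followed by its martingale, one-sided, and group sequential versions. The whole proof of Theorem~\ref{thm:main} is in Appendices~\ref{app:shift}--\ref{app:main}. The rest of the appendix concerns only the other versions.

\paragraph{Notation.}
The data $(X_t)_{t=1}^\infty$ are defined on $(\Omega,\cF,\P)$, where $\P$ ranges over a family $\cP$. Put $\cF_t=\sigma(X_1,\dots,X_t)$. Let $\mu_{\P,t}$ and $\sigma^2_{\P,t}$ be the mean and variance of $X_t$ given $\cF_{t-1}$; these are constants for independent data. Set
\[
\hat\mu_t=\frac1t\sum_{i=1}^tX_i,\qquad
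\widetilde\mu_{\P,t}=\frac1t\sum_{i=1}^t\mu_{\P,i},\qquad
V_{\P,t}=\sum_{i=1}^t\sigma^2_{\P,i},\qquad
\widetilde\sigma^2_{\P,t}=\frac{V_{\P,t}}{t}.
\]
The letters $i,j,m,t$ denote integers and $s$ denotes a real time. We write $W$ for a standard Wiener process independent of the data, $\Phi$ for the standard normal distribution function, and $\vee$, $\wedge$ for maximum and minimum.

\paragraph{Brief Literature Review.}
The theorems reproved here are due to \cite{MW}, whose proof follows the strong approximation approach to asymptotic confidence sequences \cite{WASKR,BKL}; see \cite{GL} for recent work on time series. Two ingredients of our proof also appear in \cite{MW}. One is a bound on Wiener increments in the style of \cite{CR}. The other is anti-concentration by a Cameron--Martin shift \cite[Lemma A.3]{MW}. There the shift is a multiple of the boundary $s^{1-q}$, so the resulting constant depends on $q$ and on the window. A change of measure was used earlier to compare nearby boundaries by Novikov, Frishling, and Kordzakhia \cite{NFK}.

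The other standard route to boundary crossing limits combines a weak invariance principle with a maximal inequality for the remaining times. It goes back to Robbins and Siegmund \cite{RS}; see \cite{GK,KS} for recent limit theorems with a fixed distribution and a fixed boundary shape. Adapting it to the present problem would call for an invariance principle for triangular arrays, different rescalings on the two sides of $q=1/2$, and a compactness argument for uniformity. It would not reach unbounded $\Delta$ at $q=1/2$, where the limiting supremum is infinite.

Our replacement step is Lindeberg's \cite{Lindeberg}. Chatterjee \cite{Chatterjee} applied it to exponentially smoothed maxima, including the maximum of a random walk. Chernozhukov, Chetverikov, and Kato \cite{CCK} combined such smoothing with Gaussian anti-concentration. Their bounds use a single smoothing scale and grow with the number of terms in the maximum. Our contribution consists of two choices that make these methods insensitive to the window: a smoothing scale that grows with time, and a shift $g$ that is unrelated to the boundary.

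\section{Preliminaries}\label{sec:prelim}

\subsection{Confidence Horizons}
For $q\in\R$ and $\Delta\ge1$, let $\Psi(\,\cdot\,;\Delta,q)$ be the distribution function of
\[
\zeta(\Delta,q)=\max_{s\in[1,\Delta]}|W(s)|\,s^{q-1},
\]
and let $\Psi^{-1}$ be its quantile function. Given estimators $\hat\sigma_t\ge0$, the intervals of \cite{MW} are
\begin{equation}\label{eq:horizon}
\bar C_t^{(m,\Delta)}=\hat\mu_t\pm\hat\sigma_t\,(m/t)^q\,m^{-1/2}\,\Psi^{-1}(1-\alpha;\Delta,q).
\end{equation}
Our proofs apply whether or not the endpoints are included.

\begin{definition}[Uniform Confidence Horizons {\cite[Definition 3]{MW}}]
The intervals form a \emph{$\cP$-strongly uniform $(1-\alpha)$-AsympCH} for $\widetilde\mu_{\P,t}$ if
\[
\lim_{m\to\infty}\ \sup_{\Delta\ge1}\ \sup_{\alpha\in(0,1)}\ \sup_{\P\in\cP}
\Bigl|\P\bigl(\forall t\in[m,\Delta m]:\widetilde\mu_{\P,t}\in\bar C_t^{(m,\Delta)}\bigr)-(1-\alpha)\Bigr|=0.
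\]
\end{definition}
Strong uniformity implies the two weaker properties considered in \cite{MW}: \emph{weak uniformity}, in which $\Delta$ is bounded, and \emph{sharpness}, in which $\Delta$, $\alpha$, and $\P$ are fixed.

\subsection{Facts about the Wiener Process}
We use the following textbook results; see, e.g., \cite{MP}.
\begin{itemize}
\item[\textbf{W1}] \emph{Reflection bound.} For $a,x>0$, we have $\P(\max_{s\le a}|W(s)|>x)\le2e^{-x^2/(2a)}$.
\item[\textbf{W2}] \emph{Law of the iterated logarithm.} Almost surely, $|W(s)|=O(\sqrt{s\log\log s})$ as $s\to\infty$.
\item[\textbf{W3}] \emph{Cameron--Martin formula.} Let $f$ be absolutely continuous with $f(0)=0$ and $\|f\|^2:=\int_0^\infty f'(s)^2\,ds<\infty$. Then the law of $W+f$ has density $\exp(\int f'\,dW-\|f\|^2/2)$ with respect to the law of $W$. Since $\int f'\,dW\sim\mathcal N(0,\|f\|^2)$, the total variation distance between the two laws is $2\Phi(\|f\|/2)-1\le\|f\|/2$.
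\end{itemize}

\section{Uniform Coverage of Confidence Horizons}\label{sec:results}

\subsection{Independent Data}
The assumptions below are Conditions 1--3 of \cite{MW}, except that we omit the requirement that the tails of the series in Condition~\ref{cond:moment} vanish uniformly.

\begin{condition}[Summable Moments]\label{cond:moment}
For some $\kappa>2$ and $\delta\in(0,(\kappa-2)/2)$,
\[
\sup_{\P\in\cP}\sum_{i=1}^\infty\frac{\E_\P|X_i-\mu_{\P,i}|^\kappa}{i^{1+\delta}}<\infty.
\]
\end{condition}

\begin{condition}[Stable Variances]\label{cond:var}
For some $\rho>0$ and constants $\sigma_\P^2$,
\[
\lim_{t\to\infty}\sup_{\P\in\cP}t^\rho\,\bigl|\widetilde\sigma^2_{\P,t}-\sigma^2_\P\bigr|=0
\qquad\text{and}\qquad
\liminf_{t\to\infty}\inf_{\P\in\cP}\sigma^2_{\P,t}>0.
\]
\end{condition}

\begin{condition}[Consistent Variance Estimation]\label{cond:est}
For every $\eta>0$,
\[
\lim_{m\to\infty}\sup_{\P\in\cP}\P\Bigl(\sup_{t\ge m}\,(\log t)\,\bigl|\hat\sigma_t^2/\widetilde\sigma^2_{\P,t}-1\bigr|\ge\eta\Bigr)=0.
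\]
\end{condition}

\begin{theorem}[Confidence Horizons for Independent Data]\label{thm:main}
Suppose that $(X_t)_{t=1}^\infty$ are independent under each $\P\in\cP$ and that Conditions~\ref{cond:moment}--\ref{cond:est} hold. Then for every $q\in\R$, the intervals \eqref{eq:horizon} form a sharp, $\cP$-strongly uniform $(1-\alpha)$-AsympCH for $\widetilde\mu_{\P,t}$.
\end{theorem}
The proof is in Appendix~\ref{app:main}. This statement contains \cite[Theorem 3.3]{MW}, which asserts strong uniformity for $q\ne1/2$ and weak uniformity for $q=1/2$.

\subsection{Martingale Dependence}
Now let $\cP=\{\P\}$, and allow the conditional means and variances to be random. The next two assumptions are Conditions 4 and 5 of \cite{MW}.

\begin{condition}[Almost Surely Stable Variances]\label{cond:mvar}
For some constants $\sigma^2_\P>0$ and $\rho>0$, we have $t^\rho|\widetilde\sigma^2_{\P,t}-\sigma^2_\P|\to0$ almost surely.
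\end{condition}

\begin{condition}[Summable Conditional Tails]\label{cond:mtail}
For some $\kappa>2$, almost surely,
\[
\sum_{i=1}^\infty V_{\P,i}^{-2/\kappa}\,\E_\P\Bigl[(X_i-\mu_{\P,i})^2\,1\bigl\{(X_i-\mu_{\P,i})^2>V_{\P,i}^{2/\kappa}\bigr\}\Bigm|\cF_{i-1}\Bigr]<\infty.
\]
\end{condition}

\begin{theorem}[Confidence Horizons under Martingale Dependence]\label{thm:mgale}
Suppose that Conditions~\ref{cond:est}--\ref{cond:mtail} hold. Then for every $q\in\R$, the intervals \eqref{eq:horizon} form a sharp, $\{\P\}$-strongly uniform $(1-\alpha)$-AsympCH for $\widetilde\mu_{\P,t}$.
\end{theorem}
This contains \cite[Theorem 3.7]{MW} and is proved in Appendix~\ref{app:mgale}.

\subsection{One-Sided and Group Sequential Versions}
Let $I$ be either an interval $[m,\Delta m]$ or a finite set of integers with smallest element $m$. Let $z$ and $z_+$ be the $(1-\alpha)$-quantiles of $\max_{s\in I/m}|W(s)|s^{q-1}$ and $\max_{s\in I/m}W(s)s^{q-1}$. Put $\beta_t=\hat\sigma_t(m/t)^qm^{-1/2}$.

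\begin{proposition}\label{prop:variants}
Fix $q\in\R$. Under the assumptions of Theorem~\ref{thm:main} or Theorem~\ref{thm:mgale}, each of the three families
\[
\hat\mu_t\pm\beta_tz,\qquad(\hat\mu_t-\beta_tz_+,\infty),\qquad(-\infty,\hat\mu_t+\beta_tz_+)
\]
covers $\widetilde\mu_{\P,t}$ at all $t\in I\cap\N$ with probability $1-\alpha+o(1)$ as $m\to\infty$, uniformly in $I$, $\alpha\in(0,1)$, and $\P\in\cP$.
\end{proposition}
The proof is in Appendix~\ref{app:variants}. This recovers \cite[Proposition 3.4]{MW} without its restriction on $\alpha$, as well as the group sequential results of \cite[Section 5.2]{MW}.

\section{Discussion}
We obtained the coverage of confidence horizons from two estimates that hold for arbitrary boundaries. One compares the partial sums with a Gaussian walk, and the other shows that Gaussian crossing probabilities are stable when the boundary moves slightly. Since neither depends on the boundary, no separate argument for uniformity is needed. The power form $s^{1-q}$ enters only through Brownian scaling and the fact that it changes little between consecutive integers.

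The function $g$ has to satisfy two requirements. It must be small enough that $\int g'^2<\infty$. It must also dominate the error from variance estimation, which is of order $\sqrt{s\log\log s}/\log s$. Any function $\sqrt s/(\log s)^a$ with $1/2<a<1$ does both. This is why the logarithmic rate already assumed in \cite{MW} is enough for square root boundaries on windows of any length.

\appendix
\section{Proofs of the Main Results}
Throughout, $q$ is fixed and $m\to\infty$. The constants $C$, which may change from line to line, and the $o(1)$ terms are uniform in $\P\in\cP$, $\Delta$, and $\alpha$.

\subsection{Moving a Boundary}\label{app:shift}
Let $g(s)=\sqrt s/(\log s)^{2/3}$ for $s\ge2$, and extend $g$ linearly to $[0,2]$ with $g(0)=0$. For $s>2$ we have $g'(s)^2\le Cs^{-1}(\log s)^{-4/3}$, so $\|g\|<\infty$.

\begin{lemma}\label{lem:shift}
Let $I\subset(0,\infty)$ be compact, let $b:I\to\R$ be continuous, and put
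\[
Y=\max_{s\in I}\frac{|W(s)|-b(s)}{g(s)}.
\]
Then $\P(-\eta<Y\le\eta)\le2\eta\|g\|$ for every $\eta>0$.
\end{lemma}

\begin{proof}
$Y$ equals one of the two identically distributed variables $Y_\pm=\max_I(\pm W-b)/g$. Replacing $W$ by $W+2\eta g$ turns $Y_+$ into $Y_++2\eta$. Hence, by W3,
\[
\P(-\eta<Y_+\le\eta)=\P(Y_+\le\eta)-\P(Y_++2\eta\le\eta)\le\eta\|g\|.\qedhere
\]
\end{proof}

\subsection{Replacing the Data by Gaussians}\label{app:swap}
Assume the setting of Theorem~\ref{thm:main}, and standardize:
\[
\xi_i=\frac{X_i-\mu_{\P,i}}{\sigma_\P},\qquad S_t=\sum_{i\le t}\xi_i,\qquad v_t=\frac{V_{\P,t}}{\sigma_\P^2},\qquad\gamma_i=W(v_i)-W(v_{i-1}).
\]
Fix $\eps>0$ with $8\eps\le\rho$ and $(1+\delta)/\kappa\le1/2-4\eps$; in particular $8\eps<1$. Since $\sigma_\P^2$ is the Ces\`aro limit of $\sigma_{\P,t}^2$, Condition~\ref{cond:var} gives $\inf_\P\sigma_\P^2>0$. So there is an $m_0\ge3$ such that, for every $\P\in\cP$,
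\begin{equation}\label{eq:standing}
\sum_{i\ge1}\frac{\E|\xi_i|^\kappa}{i^{1+\delta}}\le C
\qquad\text{and}\qquad
|v_t-t|\le t^{1-8\eps}\quad\text{for }t\ge m_0.
\end{equation}
At time $t$ we will smooth on the scale $h_t$ and lose a margin $d_t$, where
\[
h_t=t^{1/2-\eps}\qquad\text{and}\qquad d_t=3h_t\log t.
\]

\begin{lemma}\label{lem:swap}
There is a constant $C$ such that for all $m\ge m_0$, all finite $T\subset\{m,m+1,\dots\}$, and all real numbers $(c_t)_{t\in T}$,
\[
\P\bigl(\forall t\in T:|S_t|\le c_t\bigr)\le\P\bigl(\forall t\in T:|W(v_t)|<c_t+d_t\bigr)+Cm^{-\eps}.
\]
The same holds with $S_t$ and $W(v_t)$ exchanged.
\end{lemma}

\begin{proof}
\textbf{Step 1: Smoothing the indicator.}
For a path $y=(y_t)_{t\in T}$, let
\[
U(y)=\sum_{t\in T}\phi_t(y_t),\qquad\text{where}\quad\phi_t(x)=t^{-2}e^{-c_t/h_t}\cosh(x/h_t).
\]
If $|y_t|\le c_t$ for all $t$, then $U\le\sum_{t\ge m}t^{-2}\le2/m$. If $|y_t|\ge c_t+d_t$ for some $t$, then $U\ge t/2\ge m/2$. Therefore
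\begin{equation}\label{eq:sandwich}
1\{\forall t\in T:|y_t|\le c_t\}-\frac2m\ \le\ e^{-U(y)}\ \le\ 1\{\forall t\in T:|y_t|<c_t+d_t\}+\frac2m.
\end{equation}
It thus suffices to show that $D:=|\E e^{-U(S)}-\E e^{-U(W(v))}|\le Cm^{-\eps}$.

\medskip\noindent\textbf{Step 2: Replacing one increment.}
Regard $U$ and $f=e^{-U}$ as functions of the $i$th increment $x$ of the path, with the other increments fixed. Only the terms with $t\ge j:=i\vee m$ depend on $x$. Since $h_t$ increases and $|\sinh|\le\cosh$, we have $|U^{(k)}|\le U/h_j^k$. By the chain rule,
\[
|f^{(k)}|\le(U+3U^2+U^3)e^{-U}/h_j^k\le4/h_j^k\qquad\text{for }k=1,2,3.
\]
Writing $\psi(x)=x^2\wedge|x|^3$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\bigl|f(x)-f(0)-f'(0)x-\tfrac12f''(0)x^2\bigr|\le4\psi(x/h_j).
\end{equation}
The variables $\xi_i$ and $\gamma_i$ have the same mean and variance and are independent of all the other increments. Replacing $\gamma_i$ by $\xi_i$ for $i=1,\dots,\max T$ in turn therefore yields
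\[
D\le4\sum_{i\ge1}\E\bigl[\psi(\xi_i/h_{i\vee m})+\psi(\gamma_i/h_{i\vee m})\bigr].
\]

\medskip\noindent\textbf{Step 3: Summing the errors.}
Bound $\psi$ by the cube when $|x|\le j^{1/2-4\eps}$ and by the square otherwise. This gives
\[
\psi(x/h_j)\le\frac{x^2}{j^{1+\eps}}+j^{-6\eps}\Bigl(\frac{|x|}{j^{1/2-4\eps}}\Bigr)^{\kappa}\le\frac{x^2}{j^{1+\eps}}+m^{-6\eps}\frac{|x|^\kappa}{i^{1+\delta}}.
\]
By Jensen's inequality, $\E|\gamma_i|^\kappa=C(\E\xi_i^2)^{\kappa/2}\le C\,\E|\xi_i|^\kappa$. So by \eqref{eq:standing}, the $\kappa$th powers contribute at most $Cm^{-6\eps}$ to $D$. For the squares, the inequality $j^{-1-\eps}\le2\sum_{t\ge j}t^{-2-\eps}$ gives
\begin{equation}\label{eq:abel}
\sum_{i\ge1}\frac{v_i-v_{i-1}}{(i\vee m)^{1+\eps}}\le2\sum_{t\ge m}\frac{v_t}{t^{2+\eps}},
\end{equation}
which is at most $Cm^{-\eps}$ because $v_t\le2t$ for $t\ge m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
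Let $m\ge m_0$, $I=[m,\Delta m]$, $T=I\cap\N$, and $z=\Psi^{-1}(1-\alpha;\Delta,q)\ge0$. Put
\[
b(s)=z\,m^{q-1/2}s^{1-q}\qquad\text{and}\qquad r_t=\hat\sigma_t/\sigma_\P.
\]
The coverage probability is $p=\P(\forall t\in T:|S_t|\le r_tb(t))$, with strict inequality if the intervals are open. Let $Y$ be as in Lemma~\ref{lem:shift}. By Brownian scaling and the definition of a quantile,
\begin{equation}\label{eq:target}
\P(Y<0)=\P\bigl(\zeta(\Delta,q)<z\bigr)\le1-\alpha\le\P\bigl(\zeta(\Delta,q)\le z\bigr)=\P(Y\le0).
\end{equation}

\paragraph{Step 1: Passing to the Gaussian walk.}
Since $r_t^2=(\hat\sigma_t^2/\widetilde\sigma_{\P,t}^2)(v_t/t)$, the bound \eqref{eq:standing} gives
\[
|r_t-1|\le|r_t^2-1|\le2\bigl|\hat\sigma_t^2/\widetilde\sigma_{\P,t}^2-1\bigr|+t^{-8\eps}.
\]
By Condition~\ref{cond:est}, with probability $1-o(1)$ this is at most $1/\log t$ for all $t\ge m$. Applying Lemma~\ref{lem:swap} once in each direction, we get
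\begin{equation}\label{eq:bracket}
\P(A_-)-o(1)\le p\le\P(A_+)+o(1),
\end{equation}
where
\[
A_\pm=\bigl\{\forall t\in T:|W(v_t)|\le(1\pm1/\log t)\,b(t)\pm d_t\bigr\}.
\]

\paragraph{Step 2: Measuring the errors against $g$.}
As $s$ ranges over $I$, the integer $t=\lfloor s\rfloor$ ranges over $T$, and $b(s)=(s/t)^{1-q}b(t)$. Hence
\[
A_\pm=\{\forall s\in I:Z_\pm(s)\le b(s)\},\qquad\text{where}\quad Z_\pm(s)=\frac{(s/t)^{1-q}}{1\pm1/\log t}\,\bigl(|W(v_t)|\mp d_t\bigr).
\]
Let $E_m$ be the event that, for all real $s\ge m$ and all integers $t\ge m$,
\[
|W(s)|\le\sqrt s\,(\log s)^{1/4}\qquad\text{and}\qquad\max_{|u-t|\le t^{1-8\eps}}|W(u)-W(t)|\le h_t.
\]
By W1, the second inequality fails at a given $t$ with probability at most $4\exp(-t^{6\eps}/2)$, which is summable. Together with W2, this shows that $\P(E_m)\to1$. This probability depends only on $m$ and $\eps$.

On $E_m$, taking $u=v_t$ and $u=s$ gives $|W(v_t)-W(s)|\le2h_t$ for $t=\lfloor s\rfloor$. The fraction in $Z_\pm(s)$ differs from $1$ by at most $C/\log s$. So on $E_m$, for all $s\ge m$,
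\begin{equation}\label{eq:close}
\bigl|Z_\pm(s)-|W(s)|\bigr|\le C\Bigl(\frac{|W(s)|}{\log s}+h_t+d_t\Bigr)\le\frac{C\sqrt s}{(\log s)^{3/4}}\le\eta_m\,g(s),
\end{equation}
where $\eta_m=C(\log m)^{-1/12}$.

\paragraph{Step 3: Moving the boundary.}
By \eqref{eq:close}, on $E_m$ the inequality $Y\le-\eta_m$ implies $A_-$, and $A_+$ implies $Y\le\eta_m$. Thus \eqref{eq:bracket} gives
\[
\P(Y\le-\eta_m)-o(1)\le p\le\P(Y\le\eta_m)+o(1).
\]
By \eqref{eq:target}, $1-\alpha$ lies between the same two probabilities. Lemma~\ref{lem:shift} now yields
\[
|p-(1-\alpha)|\le2\eta_m\|g\|+o(1)=o(1),
\]
uniformly in $\P\in\cP$, $\Delta\ge1$, and $\alpha\in(0,1)$. \qed

\subsection{Proof of Theorem~\ref{thm:mgale}}\label{app:mgale}
Keep the notation of Appendix~\ref{app:swap}, now choosing $\eps>0$ with $8\eps\le\rho$ and $1/\kappa<1/2-4\eps$. The variable $v_i$ is $\cF_{i-1}$-measurable. Given $\cF_{i-1}$, both $\xi_i$ and $\gamma_i$ have mean zero and variance $a_i:=v_i-v_{i-1}$. By Condition~\ref{cond:mvar}, almost surely $|v_t-t|\le t^{1-8\eps}$ for all large $t$. We compare the data with $W$ at the deterministic times $w_t=t+t^{1-8\eps}$.

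\begin{lemma}\label{lem:mswap}
Under Conditions~\ref{cond:mvar} and~\ref{cond:mtail}, both inequalities of Lemma~\ref{lem:swap} hold with $W(w_t)$ in place of $W(v_t)$ and $o(1)$ in place of $Cm^{-\eps}$, uniformly in $T$ and $(c_t)$.
\end{lemma}

Given this lemma, Theorem~\ref{thm:mgale} follows from the proof in Appendix~\ref{app:main} with $W(w_t)$ in place of $W(v_t)$. Indeed, the bound on $|r_t-1|$ in Step 1 still holds for all $t\ge m$ with probability $1-o(1)$, and Step 2 needs only $|w_t-t|\le t^{1-8\eps}$.

\begin{proof}[Proof of Lemma~\ref{lem:mswap}]
\textbf{Step 1: Summing the errors.}
Put
\[
\ell_{i,m}=\E\bigl[\psi(\xi_i/h_{i\vee m})+\psi(\gamma_i/h_{i\vee m})\bigm|\cF_{i-1}\bigr],\qquad L_m=\sum_{i\ge1}\ell_{i,m}.
\]
Almost surely, for all large $i$ we have $a_i\le3i^{1-8\eps}$ and $V_{\P,i}^{1/\kappa}/\sigma_\P\le i^{1/2-4\eps}\le h_i$. Bound $\psi$ by the cube for $\gamma_i$. For $\xi_i$, use the cube when $|\xi_i|\le V_{\P,i}^{1/\kappa}/\sigma_\P$ and the square otherwise. For large $i$, this shows that $\ell_{i,1}$ is at most $Ca_i/i^{1+\eps}$ plus the $i$th term of the series in Condition~\ref{cond:mtail}. So $L_1<\infty$ almost surely, by \eqref{eq:abel} with $m=1$. Each $\ell_{i,m}$ decreases to $0$ as $m\to\infty$, and hence $L_m\to0$ almost surely.

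Consider the decreasing events
\[
B_i=\Bigl\{\sum_{k\le i}\ell_{k,m}\le1\ \text{ and }\ |v_k-k|\le(k\vee m)^{1-8\eps}\text{ for all }k\le i\Bigr\}\in\cF_{i-1},
\]
and let $B=\bigcap_iB_i$. Almost surely $B$ occurs for all large $m$, so $\P(B)\to1$.

\medskip\noindent\textbf{Step 2: Replacing one increment.}
Let $N=\max T$, set $\phi_t=0$ for $t\notin T$, and let $\lambda\in\{e,1/e\}$. Define
\begin{align*}
F_i&=\exp\Bigl(-\lambda\sum_{t\le i}\phi_t(S_t)-\sum_{t>i}\phi_t\bigl(S_i+W(w_t)-W(v_i)\bigr)\Bigr),\\
f_i(x)&=\exp\Bigl(-\lambda\sum_{t<i}\phi_t(S_t)-\sum_{t\ge i}\phi_t\bigl(S_{i-1}+x+W(w_t)-W(v_i)\bigr)\Bigr).
\end{align*}
Then $F_0=e^{-U(W(w))}$, $F_N=e^{-\lambda U(S)}$, and $F_{i-1}=f_i(\gamma_i)$. On $B_i$ we have $w_t\ge v_i$ for all $t\ge i\vee m$. So on $B_i$, given $\cF_{i-1}$, the random function $f_i$ is independent of $(\xi_i,\gamma_i)$. It satisfies \eqref{eq:taylor} by the same computation as before, and therefore
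\[
\bigl|\E[f_i(\xi_i)-F_{i-1}\mid\cF_{i-1}]\bigr|\le4\ell_{i,m}\qquad\text{on }B_i.
\]

Next, $F_i$ and $f_i(\xi_i)$ differ only in the term $t=i$, and only if $i\in T$. In that case $0\le w_i-v_i\le2i^{1-8\eps}$ on $B_i$. By W1, we then have $|W(w_i)-W(v_i)|\le h_i$ except with conditional probability at most $2\exp(-i^{6\eps}/4)$. Since $\log\phi_i$ is $(1/h_i)$-Lipschitz, this inequality implies
\[
e^{-1}\phi_i(S_i)\le\phi_i\bigl(S_i+W(w_i)-W(v_i)\bigr)\le e\,\phi_i(S_i).
\]
Outside the exceptional event, it follows that $F_i\le f_i(\xi_i)$ if $\lambda=e$, and $F_i\ge f_i(\xi_i)$ if $\lambda=1/e$.

\medskip\noindent\textbf{Step 3: Telescoping.}
The sum $\sum_{i\le N}1_{B_i}(F_i-F_{i-1})$ equals $F_\nu-F_0$ for a random index $\nu$ that is $N$ on $B$. All the $F_i$ and $f_i$ take values in $[0,1]$. For $\lambda=e$, Step 2 therefore gives
\[
\E F_N-\E F_0\le\P(B^c)+4\,\E[L_m\wedge1]+2\sum_{i\ge m}\exp(-i^{6\eps}/4)=o(1).
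\]
For $\lambda=1/e$ the same bound holds for $\E F_0-\E F_N$. Thus, uniformly in $T$ and $(c_t)$,
\[
\E e^{-eU(S)}-o(1)\le\E e^{-U(W(w))}\le\E e^{-U(S)/e}+o(1).
\]
Finally, \eqref{eq:sandwich} holds for $e^{-\lambda U}$ with $6/m$ in place of $2/m$. This gives both inequalities of the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:variants}}\label{app:variants}
The proof in Appendix~\ref{app:main} uses only that $I$ is a compact subset of $[m,\infty)$ with $\{\lfloor s\rfloor:s\in I\}=I\cap\N$, and that $z$ is the corresponding quantile. This covers the two-sided family.

For the lower confidence bounds, remove the absolute values in the coverage event, in the events of \eqref{eq:sandwich} and Lemmas~\ref{lem:swap} and~\ref{lem:mswap}, and in the definitions of $Y$, $A_\pm$, and $Z_\pm$. Replace $\cosh$ by $\exp$ in $\phi_t$. This preserves \eqref{eq:sandwich}, \eqref{eq:taylor}, and the Lipschitz bound on $\log\phi_t$, so both lemmas hold with the same proofs. The variable $Y$ becomes $Y_+$, which was treated in the proof of Lemma~\ref{lem:shift}. Use $z_+$ in place of $z$, and if $z_+<0$ use $1\mp1/\log t$ in place of $1\pm1/\log t$. Then \eqref{eq:close} bounds $|Z_\pm(s)-W(s)|$, and the rest of the proof is unchanged. The upper confidence bounds follow by applying this to $(-X_t)_{t=1}^\infty$. \qed

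\end{document}
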